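# Optimal Scaling Laws for Model Information in Generative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model information measures how much a generated sample reveals about the training set. Its known scaling laws describe particular learners. We study how small it can be for an *arbitrary* learner that samples accurately. The source is an unknown tilt of a base law along $P$ features, and the number $N$ of training points lies between $\sqrt P$ and $P$. For every bounded feature family satisfying moment conditions, we prove that sampling without memorization is equivalent to a martingale transport problem between the features and a Gaussian of variance $N$. This characterizes when memorization can be avoided and how much model information avoiding it requires. Whenever it can be avoided, pure differential privacy costs nothing further. We then show that the information curve of a forward diffusion in feature space, read at time $N$, is always achievable. For dot-product kernels of degree at least three on products of spheres, no accurate learner does better, which gives an exact scaling law across the whole transition.

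## 1 Introduction

A generative model can produce realistic samples because it has captured its source or because it repeats its training set. Pai, Stančević, Ma and Ambrogioni [1] study the difference through *model information*, the mutual information between a trained model and one of its samples. In their diffusion experiments it is nearly flat for small training sets, drops near a critical size, and then decays as $N^{-1}$ toward a floor.

Their fitted law takes its form from one linear-Gaussian learner, applied to independent groups of coordinates. They leave open the theoretical origin of the law and of its critical size. The analysis of a single learner cannot tell which parts of such a curve better training could remove. We therefore ask: *how much model information, and how much memorization, does accuracy force on every learner?*

**Our contributions.** We show:

1. Accurate sampling without memorization is possible within a given information budget if and only if a Gaussian martingale coupling exists within that budget (Theorem 3.1). This needs no symmetry or product structure.
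2. Such learners have model information at least $P/(2N)$, and we characterize when this is attained. We also identify the critical training-set size through the convex order (Section 3.1).
3. If memorization is allowed, the mutual information of a Gaussian channel on the features is always achievable. It is the exact minimum for a class of nonlinear spherical models (Section 4.1).
4. Over an explicit range of $N$, memorization can be avoided, but only by *increasing* model information (Section 4.2).

The lower bounds hold for every architecture, optimizer and sampler, including diffusion models. The matching learners know the base law and need not be computationally efficient.

## 2 Generative Learners

All objects form sequences indexed by $P\to\infty$. Let $p$ be a law on a standard Borel space $\mathcal X$, with features $s:\mathcal X\to\mathbb R^P$. Throughout, we assume that $P^{1/2+\delta}\le N=o(P)$ and

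$$
\int s\,dp=0,\qquad \int ss^\top dp=I,\qquad \sup_x|s(x)|\le\kappa\sqrt P,\qquad \sup_{|e|=1}\|e\cdot s\|_{L^q(p)}\le\kappa_q\ \ (q<\infty), \tag{1}
$$

where $\delta>0$, $\kappa$ and $\kappa_q$ do not depend on $P$. By hypercontractivity [2], examples include any set of nonconstant monomials of bounded degree on the uniform cube, and all spherical harmonics of a fixed positive degree. The first example covers Boltzmann machines of bounded order on arbitrary hypergraphs.

Fix $R>0$ and put $\gamma=R^2/P$. The source is

$$
dp_\theta=\frac{r_\theta}{z_\theta}\,dp,\qquad r_\theta(x)=e^{\theta\cdot s(x)-\gamma|s(x)|^2/2},\qquad \theta\sim\mathcal N(0,\gamma I), \tag{2}
$$

where $z_\theta$ normalizes. The quadratic term centers the family at $p$ and is constant in the examples above.

A *learner* maps $\mathcal D=(X_1,\dots,X_N)\sim p_\theta^{\otimes N}$ to a law $\Phi_{\mathcal D}$ and generates $\hat X\sim\Phi_{\mathcal D}$. Its ensemble $\bar p_\theta$ is the law of $\hat X$ given $\theta$. We call the learner:

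- **faithful** if $\mathbb E\,\mathrm{TV}(\bar p_\theta,p_\theta)\to0$;
- **non-memorizing** if $\mathbb P(\exists i:(X_i,\hat X)\in A)\to0$ for every sequence of sets $A\subset\mathcal X^2$ with $(p\otimes p)(A)=N^{-\omega(1)}$;
- **private** if $\Phi_{\mathcal D}\le e^{o(1)}\Phi_{\mathcal D'}$ uniformly over datasets differing in one point.

A non-memorizing learner passes every pairwise similarity test that independent samples almost never trigger. Returning a random training point is faithful. Ignoring the data is private but not faithful.

## 3 Minimal Model Information

The model information, averaged over the source, is

$$I_{\mathrm m}=I(\mathcal D;\hat X\mid\theta).$$

This is the quantity of [1] for deterministic training. Random training seeds can only increase their quantity, so our lower bounds apply to it as well.

Let $X\sim p$ and $V\sim\mathcal N(0,NI)$. Call a coupling of $X$ and $V$ *asymptotically martingale* if

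$$\mathbb E\,\big|\mathbb E[V\mid X]-s(X)\big|=o(\sqrt P).$$

> **Theorem 3.1 (Gaussian equivalence).** Let $B=O(P/N)$ or $B=\infty$. The following are equivalent.
>
> (a) There is an asymptotically martingale coupling with $I(X;V)\le B+o(P/N)$.
>
> (b) There is a faithful private learner with $I_{\mathrm m}\le B+o(P/N)$.
>
> (c) There is a faithful non-memorizing learner with $I_{\mathrm m}\le B+o(P/N)$.

*Proof.* See Appendix B.3.

The vector $V$ stands in for the sufficient statistic $S=\sum_i s(X_i)$. Since $N\ll P$, the law of $S$ can be far from Gaussian. The theorem says that a faithful learner can exploit the difference only by memorizing.

### 3.1 Properties of the Minimum

Let $Z$ be a standard Gaussian vector independent of $X$. Define the *feature information curve*

$$G(t)=I\big(X;\,s(X)+\sqrt t\,Z\big).$$

Let $N_{\mathrm c}$ be the least $t$ such that $\mathbb Ef(s(X))\le\mathbb Ef(\sqrt tZ)$ for every convex $f$. By Strassen's theorem [3], this condition is equivalent to the existence of an exact martingale coupling at variance $t$. By the subgaussian comparison theorem [4], $N_{\mathrm c}$ is within a universal factor of the subgaussian variance of $s(X)$.

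**Corollary 3.2.**

1. Every faithful non-memorizing learner has $I_{\mathrm m}\ge(1-o(1))\frac P{2N}$. Such a learner can attain this bound if and only if $G(N)=(1-o(1))\frac P{2N}$.
2. If $N\ge N_{\mathrm c}$, a faithful private learner exists. If $\limsup N_{\mathrm c}/N<1$, one exists with $I_{\mathrm m}\le(1+o(1))\frac P{2(N-N_{\mathrm c})}$.
3. If $p$ has finite Shannon entropy $H$, faithful non-memorizing learning requires $N\ge(1-o(1))\frac P{2H}$.

Call the features *symmetric* if the following hold. A compact group acts continuously and transitively on $\mathcal X$ and preserves $p$. It acts on $s$ by orthogonal matrices. The stabilizer of $x$ fixes only the multiples of $s(x)$. The full families of degree-$k$ monomials on the cube and degree-$k$ spherical harmonics are symmetric.

**Corollary 3.3.** For symmetric features,

$$N_{\mathrm c}=P^2\big/\big(\mathbb E\max_x s(x)\cdot Z\big)^2,$$

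and faithful non-memorizing learners exist if and only if $\liminf N/N_{\mathrm c}\ge1$. If $\liminf N/N_{\mathrm c}>1$, their minimal model information is

$$\sup_{\beta\ge0}\Big\{\beta\frac PN-\mathbb E\log\int e^{\beta s\cdot Z/\sqrt N}dp\Big\}+o(P/N).$$

Both corollaries are proved in Appendix B.4.

## 4 Scaling Laws for Model Information and Memorization

### 4.1 An Optimal Scaling Law

We now allow memorization.

> **Theorem 4.1.** For every family satisfying (1), some faithful learner has $I_{\mathrm m}\le G(N)+o(P/N)$.

*Proof.* See Appendix B.2.

Here training-set size plays the role of diffusion time: $G(N)$ is the information left after noising the feature vector until time $N$.

**The spherical model.** Let $p$ be uniform on a product of a fixed number $b$ of unit spheres $\mathbb S^{d_z-1}$, with $d_z\asymp d$. Write $q(x,y)=(x_z\cdot y_z)_{z\le b}$. In addition to the standing assumptions, suppose that $\log P=O(\log d)$ and

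$$\sup_{x,y}\Big|\frac{s(x)\cdot s(y)}P-\xi(q(x,y))\Big|=O(1/d). \tag{3}$$

Here $\xi$ is a polynomial of bounded degree. Its coefficients are nonnegative and sum to one, and its monomials have degree at least three. It may couple different groups.

> **Theorem 4.2 (Exact scaling law).** In the spherical model with $N\asymp P/d$, the minimal model information over all faithful learners is $G(N)+o(d)$.
>
> In particular, if group $z$ carries its $P_z$ spherical harmonics of degree $k\ge3$, the minimum is
>
> $$\sum_z d_z\,\mathcal I_k\!\Big(\frac{Nd_z}{P_z}\Big)+o(d),\qquad \mathcal I_k(\eta)=\min_{0\le q<1}\frac12\Big[\frac{1-q^k}\eta-q-\log(1-q)\Big]. \tag{4}$$

*Proof.* See Appendix C.

A sum over groups, as posited in [1], thus arises as an optimum over all learners, although with a different profile. We have $\mathcal I_k(\eta)=\frac12\log(k/\eta)+o(1)$ as $\eta\to0$. We have $\mathcal I_k(\eta)=1/(2\eta)$ exactly when

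$$\eta\ge\eta_*:=\sup_{0<q<1}\frac{q^k}{-q-\log(1-q)}.$$

Each group therefore changes regime at a size proportional to its number of parameters per coordinate, $P_z/d_z$. The spread of these ratios sets the width of the transition.

### 4.2 Model Information vs Memorization

Take one group and put $\eta=Nd/P$. Corollary 3.3 gives $N_{\mathrm c}\sim\eta_{\mathrm c}P/d$ with $\eta_{\mathrm c}=E_k^{-2}$, where $E_k$ is the ground-state energy of the spherical $k$-spin glass (Appendix C.2). For $k=3$, $\eta_{\mathrm c}\approx0.364$ and $\eta_*\approx0.687$. To leading order, the minimal model information is:

| Regime | All faithful learners | Faithful non-memorizing learners |
|---|---|---|
| $\eta<\eta_{\mathrm c}$ | $d\,\mathcal I_k(\eta)<P/(2N)$ | none exist |
| $\eta_{\mathrm c}<\eta<\eta_*$ | $d\,\mathcal I_k(\eta)<P/(2N)$ | strictly above $P/(2N)$ |
| $\eta>\eta_*$ | $P/(2N)$ | $P/(2N)$ |

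In the middle regime private learners exist, yet every learner that minimizes model information memorizes. Lower model information therefore need not mean less memorization.

## 5 Related work

**Memorization and generalization.** Information between training sets and generated samples was proposed in [5] and measured in [1]. Transitions have been derived for particular learners, including linear models [6] and Bayesian diffusion models with restricted observations [7]. Information lower bounds over all learners are known in classification [8] and convex optimization [9].

**Private and novel sampling.** Our accuracy criterion comes from private sampling [10]. The closest work is that of Bi et al. [11], who find sharp prices of novelty and privacy for distributions on cells. Their first-order balance condition is the counterpart of our martingale condition. Cell indicators violate (1), so the settings are complementary. Their objective is bias, whereas ours is information. Lemma A.3 is a version of the fingerprinting and score-attack identities [12, 13] that holds in probability.

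**Techniques.** We use Lindeberg replacement [14], information-based decoupling [15], the exponential mechanism [16], and entropic optimal transport [17]. Minimizing information over martingale couplings is a martingale Schrödinger problem [18]. The compression in Lemma B.1 is a Bayesian form of Sudakov minoration. The evaluation of $G$ in (4) is the known spiked-tensor formula [19]. What is new in Theorem 4.2 is that this quantity is the minimum over all faithful learners.

## 6 Conclusion

Accuracy alone imposes a scaling law on model information and a critical size for memorization. Both can be read from Gaussian problems attached to the features.

Our constructions treat sources within bounded average divergence of a known base law. We do not show that gradient training attains the optimum. For learners allowed to memorize, the matching lower bound is proved only in the spherical model. Removing these restrictions remains open.

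## References

[1] D. Pai, D. Stančević, Y. Ma, L. Ambrogioni. Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337.

[2] A. Bonami, *Ann. Inst. Fourier* 20, 1970; W. Beckner, *PNAS* 89, 1992.

[3] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[4] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588. This builds on J. Liu, arXiv:2508.18682.

[5] M. Yi, J. Sun, Z. Li. On the generalization of diffusion model. arXiv:2305.14712.

[6] A. Maillard, S. Goldt. Memorisation, convergence and generalisation in generative models. arXiv:2605.21402.

[7] H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.

[8] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

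[9] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization. *ICML*, 2024.

[10] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

[11] Y. Bi, H. Yang, J. Cai, Z. Li, Y. Fang, V. D. Calhoun. Copying up to coincidence. arXiv:2612.11857.

[12] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[13] T. T. Cai, Y. Wang, L. Zhang. Score attack. arXiv:2303.07152.

[14] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[15] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[17] M. Nutz. *Introduction to Entropic Optimal Transport*, lecture notes, Section 4. See also L. Rüschendorf, W. Thomsen, *Statist. Probab. Lett.* 17, 1993.

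[18] M. Nutz, J. Wiesel. On the martingale Schrödinger bridge between two distributions. Preprint, 2024.

[19] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

[20] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*, 2014; G. Pisier, *Probabilistic Methods in the Geometry of Banach Spaces*, 1986.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

[22] A. Auffinger, G. Ben Arous, J. Černý, *Comm. Pure Appl. Math.* 66, 2013; E. Subag, *Ann. Probab.* 45, 2017.

## A Comparing Training Sets with Gaussian Noise

### A.1 Notation and standard facts

Fix $L\ge1$ and $\tau>0$, and let $\psi$ clip a real number to $[-\tau,\tau]$. Put

$$\Lambda=P/N\to\infty,\qquad \lambda=L\sqrt P/N\to0,\qquad\text{so that}\qquad N\lambda^2=L^2\Lambda,\quad\lambda\sqrt P=L\Lambda.$$

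Constants $C$ may depend on $L$, $\tau$ and the standing constants. Write

$$K(x,y)=s(x)\cdot s(y),\quad \mu_\theta=\int s\,dp_\theta,\quad\Sigma_\theta=\int ss^\top dp_\theta,\quad Y_i=s(X_i)-\mu_\theta,$$

and let $\ell_\theta=\|dp_\theta/dp\|_{L^2(p)}\ge1$. With $F_\nu(H)=\log\int e^Hd\nu$, the Donsker–Varadhan inequality reads

$$\int H\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+F_\nu(H). \tag{DV}$$

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three facts about $\Gamma=\mathcal N(m,tI)$ [20]:

- $\int|f-\int f\,d\Gamma|\,d\Gamma\le\sqrt{\pi t/2}\int|\nabla f|\,d\Gamma$ (the $L^1$ Poincaré inequality).
- $W_2^2(\nu,\Gamma)\le2t\,\mathrm{KL}(\nu\|\Gamma)$ (Talagrand's inequality).
- A law with log-concave density relative to $\Gamma$ is subgaussian about its mean, with variance proxy $t$.

By (1) and (2), $\mathbb Er_\theta(x)=1$, $\mathbb Er_\theta(x)^q\le C_q$, and $\mathbb Er_\theta(x)r_\theta(y)=e^{\gamma K(x,y)}$. Jensen's inequality gives $z_\theta\ge e^{-R^2/2}$. Hence every moment of $\ell_\theta$ is bounded, $\mathbb E\,\mathrm{KL}(p_\theta\|p)\le C$, and

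$$\int|e\cdot s|^qdp_\theta\le C_q\ell_\theta\qquad(|e|\le1). \tag{5}$$

Bessel's inequality, $|\int fs\,dp|\le\|f\|_2$, gives $|\mu_\theta|\le\ell_\theta$. Together with the Poincaré inequality it also gives

$$\operatorname{Var}\Big(\int fr_\theta^q\,dp\Big)\le C_q\|f\|_2^2/P. \tag{6}$$

Let $T$ have density $r_\theta(x)$ relative to $\mathcal N(0,\gamma I)\otimes p$. Under $T$, $x\sim p$ and $\theta\mid x\sim\mathcal N(\gamma s(x),\gamma I)$. By (6), $\mathbb E|z_\theta-1|\to0$, so the law of $(\theta,X_1)$ is within $o(1)$ of $T$ in total variation. A learner is faithful exactly when the same holds for $(\theta,\hat X)$.

### A.2 Directions with little information about the source

**Lemma A.1.** There is an orthogonal projection $\Pi$ of corank $O(P^{3/4})$ with the following property. For every random vector $e$ with $|e|\le1$ and $I(\theta;e)\le J$,

$$\mathbb E|e\cdot\mu_\theta|+\mathbb E|e^\top(\Sigma_\theta-I)e|\le C\sqrt{\tfrac{1+J}P},\qquad \mathbb E|(\Sigma_\theta-I)\Pi e|\le C\sqrt{\tfrac{1+J}P}+P^{-1/8}.$$

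*Proof.* First let $e$ be deterministic. The first bound follows from (6) and the lower bound on $z_\theta$. For the second, put $M=\mathbb E(\Sigma_\theta-I)^2$. Then

$$\operatorname{tr}M\le C\,\mathbb E\Big\|\int(ss^\top-I)r_\theta\,dp\Big\|_F^2\le C\iint(K^2+P)\,|e^{\gamma K}-1|\,dp\,dp\le C\sqrt P.$$

The last step uses $|\gamma K|\le C$ and $\iint|K|^3\le CP^{3/2}$. Take $\Pi$ to be the projection onto the eigenspaces of $M$ with eigenvalue at most $P^{-1/4}$.

Now let $e$ be random. Each of the three quantities has the form $g_e(\theta)=\sup_{f\in\mathcal F_e}|\int f\,dp_\theta|$ with $\|f\|_4\le C$. The set

$$\Theta=\Big\{\theta:\int r_\theta^4\,dp\le1+\mathbb E\int r_\theta^4\,dp\Big\}$$

is closed and convex, and $\mathbb P(\Theta^c)\le C/P$ by (6). On $\Theta$, Bessel's inequality gives

$$\Big|\nabla_\theta\int f\,dp_\theta\Big|\le\Big\|f-\int f\,dp_\theta\Big\|_4\,\Big\|\frac{dp_\theta}{dp}\Big\|_4\le C.$$

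Let $\tilde g_e$ be $g_e$ composed with the nearest-point map onto $\Theta$. For fixed $e$ it is $C$-Lipschitz, hence subgaussian with variance proxy $C/P$. By (DV), choosing $e$ at random raises its mean above the worst deterministic case by at most $C\sqrt{J/P}$. Finally, $|g_e-\tilde g_e|\le C\ell_\theta1_{\Theta^c}$, which has mean $O(P^{-1/2})$. ∎

### A.3 Replacement

**Lemma A.2.** Let $n\in\{N-1,N\}$, let $0\le\varepsilon\le1$, and let $\nu$ be any law on $\mathcal X$. Let $h(x)$ and $v(\theta,x)$ be vectors with $|h|\le\lambda$ and $|v|\le\varepsilon\lambda$. If $\varepsilon>0$, assume $\Pi h=h$. Let $w(x)$, with $|w|\le C\Lambda$, depend also on $\theta$ and $(X_i)_{i>n}$. Put

$$u_i(x)=\psi(h(x)\cdot s(X_i))+\psi(v(\theta,x)\cdot Y_i).$$

Then, uniformly in these choices,

$$\mathbb E\,\Big|\mathbb E\Big[F_\nu\Big(w+\sum_{i\le n}u_i\Big)-F_\nu\big(w+\sqrt n\,(h+v)\cdot Z\big)\Bigm|\theta\Big]\Big|\le(C\varepsilon^2+o(1))\Lambda.$$

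*Proof.* We replace the terms one at a time. With independent standard Gaussians $Z_j$, let

$$H=w+\sum_{j<i}u_j+\sum_{i<j\le n}(h+v)\cdot Z_j,$$

and let $\langle\cdot\rangle$ denote the probability measure proportional to $e^H\nu$. Given $\theta$, it is independent of $X_i$ and $Z_i$.

*Step 1: this measure carries information $O(\Lambda)$.* Let $J=\mathbb E\langle H\rangle-\mathbb EF_\nu(H)<\infty$ be its expected divergence from $\nu$. Let $\bar H=\mathbb E[H\mid\theta,(X_j)_{j>n}]$. We have $|t-\psi(t)|\le C\min(t^2,|t|^3)$. So (5) gives

$$\bar H=w+(i-1)\big(h\cdot\mu_\theta+O(\ell_\theta\lambda^3)\big).$$

Lemma A.1 now gives $\mathbb E\langle\bar H\rangle\le C\Lambda+C\sqrt{1+J}$. With Jensen's inequality it also gives $\mathbb EF_\nu(H)\ge-C\Lambda$.

The summands of $H-\bar H$ are conditionally independent and centered, and each is bounded or Gaussian. The conditional mean of $e^{2(H-\bar H)}$ is therefore at most $e^{C\ell_\theta\Lambda}$. By (DV), $2\,\mathbb E\langle H-\bar H\rangle\le J+C\Lambda$. Altogether $J\le J/2+C\Lambda+C\sqrt{1+J}$, so $J\le C\Lambda$. Two independent draws $x,x'$ from $\langle\cdot\rangle$ thus satisfy $I(\theta;x,x')\le C\Lambda$.

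*Step 2: expansion.* For bounded $u$ and $\bar u=u-\langle u\rangle$,

$$\big|\log\langle e^u\rangle-\langle u\rangle-\tfrac12\langle\bar u^2\rangle\big|\le\langle|\bar u|^3e^{|\bar u|}\rangle. \tag{7}$$

The upper bound follows from $\log y\le y-1$ and Taylor's theorem. For the lower bound, $\langle e^{\bar u}\rangle\ge1+y$ with $y=(\frac12\langle\bar u^2\rangle-\frac16\langle|\bar u|^3\rangle)_+$, and $\log(1+y)\ge y-y^{3/2}$.

Apply (7) to $u_i$ and to $(h+v)\cdot Z_i$, and average over $X_i$ and $Z_i$. The remainders and the cost of removing $\psi$ are $O(\ell_\theta\lambda^3)$. Write $h'=h(x)-h(x')$ and $v'=v(x)-v(x')$. The difference of the two expansions is

$$\langle h\cdot\mu_\theta\rangle+\tfrac14\big\langle h'^\top(\Sigma_\theta-I)(h'+2v')-2(h'\cdot\mu_\theta)(v'\cdot\mu_\theta)\big\rangle+O\big(\ell_\theta(\varepsilon^2\lambda^2+\lambda^3)\big).$$

We bound the mean absolute value of each term by Step 1 and Lemma A.1.

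- The first term is $O(\lambda/\sqrt N)=o(\lambda^2)$, because $N=o(P)$.
- The terms containing $\Sigma_\theta-I$ are $o(\lambda^2)$. The cross term with $v'$ is where $\Pi h=h$ is needed.
- The product term is $o(\lambda^2)$, because $\mathbb E[\ell_\theta|e\cdot\mu_\theta|]\le(\mathbb E\ell_\theta^3\;\mathbb E|e\cdot\mu_\theta|)^{1/2}\to0$.

Summing over $i$ proves the lemma. ∎

### A.4 What faithfulness forces

Let $f(\theta,x)$ be the $T$-density of the absolutely continuous part of the law of $(\theta,\hat X)$. Compare with the experiment $\mathbb E_0$ in which $\mathcal D\sim p^{\otimes N}$. Then $f$ is a function of $x$ times

$$r_\theta(x)^{-1}z_\theta^{-N}\,\mathbb E_0\Big[\prod_ir_\theta(X_i)\Bigm|\hat X=x\Big].$$

Consequently, wherever $f>0$,

$$\frac{f(\theta+t,x)}{f(\theta,x)}=\Big(\frac{z_\theta}{z_{\theta+t}}\Big)^N\mathbb E\big[e^{t\cdot(S-s(x))}\mid\theta,\hat X=x\big]. \tag{8}$$

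**Lemma A.3.** For a faithful learner and any maps $e:\mathcal X\to\mathbb R^P$ with $|e|\le1$,

$$U:=e(\hat X)\cdot(S-s(\hat X))/\sqrt P\to0\quad\text{in probability}.$$

*Proof.* Faithfulness gives $f\to1$ in $T$-probability. Put $t=\pm e(x)/\sqrt P$. Shifting $\theta$ by $t$ changes $T$ by a density whose second moment is at most $e^{1/R^2}$. Hence the left side of (8) tends to one in $T$-probability. By faithfulness it does so under the true law too.

Since $|t\cdot s|\le\kappa$, we have $z_{\theta+t}/z_\theta=1+t\cdot\mu_\theta+O(\ell_\theta/P)$. Since $I(\theta;X_1)\le C$, Lemma A.1 gives $\mathbb E|t(X_1)\cdot\mu_\theta|\le C/P$. The laws of $(\theta,X_1)$ and $(\theta,\hat X)$ are $o(1)$ apart, and $N=o(P)$. So $(z_\theta/z_{\theta+t})^N\to1$ in probability.

Averaging (8) over the two signs gives $\mathbb E[\cosh U\mid\theta,\hat X]\to1$ in probability. Since $\cosh U-1\ge U^2/2$, the claim follows. ∎

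## B The Gaussian Equivalence

We use the existence of Schrödinger potentials [17]. Let $\zeta$ be a random element, and let $u(x,\zeta)$ be measurable and dominated by an integrable function of $\zeta$. Then there is $a\in L^1(p)$ such that the coupling $\pi(dx\mid\zeta)\propto e^{a+u}p(dx)$ has $x$-marginal $p$. We may take

$$e^{-a(x)}=\mathbb E\,e^{u(x,\zeta)-F_p(a+u)}\quad\text{for all }x, \tag{9}$$

so $a$ is bounded when $u$ is. Write $I(\pi)$ for the mutual information of a coupling. Every coupling $\pi'$ with the same marginals satisfies

$$\mathbb E_{\pi'}u-I(\pi')=\mathbb EF_p(a+u)-\int a\,dp-\mathrm{KL}(\pi'\|\pi). \tag{10}$$

### B.1 The dual problem

Taking the supremum over couplings of $p$ and $\mathcal N(0,NI)$, define

$$\mathcal E(h)=\sup_\pi\{\mathbb E[h(X)\cdot V]-I(\pi)\},\qquad D_L=\sup_{|h|\le\lambda,\ \Pi h=h}\Big\{\int h\cdot s\,dp-\mathcal E(h)\Big\}.$$

The functional $\mathcal E$ is weakly lower semicontinuous on $L^2(p)$, and the constraint set is weakly compact. So a maximizer $h$ exists. Let $\pi$ and $a$ be the coupling and potential for $u=h\cdot V$, and put $m(x)=\mathbb E_\pi[V\mid X=x]$.

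The function $F(V)=F_p(a+h\cdot V)$ is convex and $\lambda$-Lipschitz. Normalize $a$ so that $\mathbb EF(V)=0$. Then $\mathcal E(h)=-\int a\,dp$. By (9), Jensen's inequality and Gaussian concentration, $0\le-a\le2N\lambda^2$.

Given $X=x$, the vector $V$ has density proportional to $e^{h(x)\cdot V-F(V)-|V|^2/(2N)}$. It is therefore subgaussian about $m(x)$ with variance proxy $N$. Integration by parts gives $m=N(h-\mathbb E[\nabla F\mid X])$. Hence $\Pi m=m$ and $|m|\le2L\sqrt P$.

**Lemma B.1.** We have

$$D_L=\lambda\int|\Pi s-m|\,dp+I(\pi).$$

Moreover, there is a $p$-preserving Markov kernel $X\to X'$ such that

$$\sup_x\mathrm{KL}\big(\mathrm{Law}(X'\mid X=x)\,\|\,p\big)\le2L^{2/3}\Lambda,\qquad\mathbb E|h(X')-h(X)|\le2L^{-1/6}\lambda.$$

*Proof.* By (10), (DV) and subgaussianity, every bounded vector field $g$ satisfies

$$\mathcal E(h+g)\le\mathcal E(h)+\int g\cdot m\,dp+\frac N2\int|g|^2dp.$$

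Take $g=t(\tilde h-h)$ with $\tilde h$ admissible, and let $t\downarrow0$. Optimality of $h$ shows that $h$ maximizes $\int\tilde h\cdot(s-m)\,dp$ over admissible $\tilde h$. That maximum is $\lambda\int|\Pi s-m|\,dp$. Since $\mathcal E(h)=\int h\cdot m\,dp-I(\pi)$, the identity follows.

For the kernel, put $e=h/\lambda$, $\beta^2=L^{2/3}\Lambda$ and $W=\beta e(X)+Z$. Draw $X'$ from the posterior of $X$ given $W$. Convexity and data processing bound the stated divergence by $2\beta^2$.

Let $\sigma^2=\mathbb E|e(X)-\mathbb E[e(X)\mid W]|^2$. Gaussian integration by parts gives $\mathbb E[e(X')\cdot Z]=\beta\sigma^2$. Also $I(X';Z)\le I(X;W)\le\beta^2/2$. Use the coupling $(X',\sqrt NZ)$ in the definition of $\mathcal E$, and recall that $D_L\ge0$:

$$L^{4/3}\Lambda\sigma^2-\tfrac12L^{2/3}\Lambda\le\mathcal E(h)\le\int h\cdot s\,dp\le L\Lambda.$$

Thus $\mathbb E|e(X')-e(X)|^2=2\sigma^2\le4L^{-1/3}$. ∎

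### B.2 From couplings to learners

**Proposition B.2.** Let $\iota\in\{0,1\}$ and $n=N-\iota$. Let $V$ have the law of $\iota\Pi s(X_0)+\sqrt nZ$, where $X_0\sim p$. Let $\pi$ couple $X\sim p$ with $V$, and suppose that

$$\pi(dx\mid V)\propto e^{a_0(x)+h(x)\cdot V}p(dx),\qquad |a_0|\le C\Lambda,\quad|h|\le\lambda,\quad\Pi h=h.$$

Suppose also that $m=\mathbb E[V\mid X]$ satisfies $|m|\le C\sqrt P$ and $\mathbb E[e^{t\cdot(V-m)}\mid X]\le e^{n|t|^2/2}$ for all $t$. Then some learner has

$$\mathbb E\,\mathrm{TV}(\bar p_\theta,p_\theta)\le\frac R{\sqrt P}\int|m-s|\,dp+o(1),\qquad I_{\mathrm m}\le I(\pi)+o(\Lambda).$$

Changing one of $X_1,\dots,X_n$ changes its output density by a factor of at most $e^{4\tau}$.

*Proof.* Put

$$u(x)=\iota\,h(x)\cdot s(X_N)+\sum_{i\le n}\psi(h(x)\cdot s(X_i)).$$

Let $\Phi_{\mathcal D}\propto e^{a+u}p$, with $a$ chosen so that $\hat X\sim p$ after averaging over $\theta$ and $\mathcal D$. Put $J=I(\mathcal D;\hat X)\ge I_{\mathrm m}$.

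The bound $e^{4\tau}$ is immediate. For $i\le n$, it lets us replace $X_i$ by a fresh draw from $p_\theta$ in the expectation of any nonnegative function of $(\theta,X_i,\hat X)$, at the cost of that factor. By (5), removing all clipping from the fields below, evaluated at $\hat X$, therefore costs $O(N\lambda^3)=o(\Lambda)$ in expectation.

*Step 1: the learner is nearly optimal.* Let $V'=\iota\Pi s(X_N)+\sqrt nZ$. The law of $X_N$ is within $o(1)$ of $p$, and $|h\cdot s|\le C\Lambda$. So exchanging $V$ and $V'$ changes $\mathbb EF_p(g+h\cdot V)$ by $o(\Lambda)$, uniformly over bounded $g$. Put

$$\mathcal E_0=\int h\cdot m\,dp-I(\pi)=\mathbb EF_p(a_0+h\cdot V)-\int a_0\,dp\ge0.$$

Apply (10), then Lemma A.2 with $\nu\propto e^ap$, and then (DV):

$$\mathbb Eu(\hat X)-J=\mathbb EF_p(a+h\cdot V)-\int a\,dp+o(\Lambda)\ge\mathcal E_0-o(\Lambda). \tag{11}$$

*Step 2: near-optimality determines the ensemble score.* Let $\bar s(\theta,x)=\mathbb E[\sum_{i\le N}Y_i\mid\theta,\hat X=x]$. Let $v(\theta,x)$ have length $\varepsilon\lambda$ and point along $\bar s-m$. Put

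$$w=a_0+\iota(h+v)\cdot\Pi s(X_N)-v\cdot m-n|v|^2/2.$$

Then

$$F_p\big(w+\sqrt n(h+v)\cdot Z\big)-F_p(a_0+h\cdot V')=\log\int e^{v\cdot(V'-m)-n|v|^2/2}\,\pi(dx\mid V').$$

For fixed $\theta$, the last integral would have mean at most one if $X_N$ had law $p$. By (DV), its expected logarithm is at most $\mathbb E\,\mathrm{KL}(p_\theta\|p)\le C$. Lemma A.2 and (DV) now give

$$\mathbb E\Big(w+\sum_{i\le n}u_i\Big)(\hat X)-J\le\mathcal E_0+\int a_0\,dp+(C\varepsilon^2+o(1))\Lambda.$$

Subtract (11) and remove the clipping. Replace $\Pi s(X_N)$ by $Y_N$, at a cost of at most $\lambda\,\mathbb E(|(I-\Pi)s(X_N)|+|\mu_\theta|)=o(\Lambda)$. What remains is

$$\varepsilon\lambda\,\mathbb E|\bar s-m|\le(C\varepsilon^2+o(1))\Lambda.$$

The learner does not depend on $\varepsilon$, so $\mathbb E|\bar s-m|=o(\sqrt P)$.

*Step 3: accuracy.* By (8), $\nabla_\theta\log f=\bar s-s$. Since $\hat X\sim p$, the function $f(\cdot,x)$ has mean one under $\mathcal N(\gamma s(x),\gamma I)$. The $L^1$ Poincaré inequality gives

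$$\int|f-1|\,dT\le\sqrt{\pi\gamma/2}\;\mathbb E|\bar s-s|.$$

With Step 2, this is the stated error bound.

*Step 4: information.* By Step 2 and Lemma A.1,

$$\mathbb Eu(\hat X)=\mathbb E[h\cdot\bar s]+N\,\mathbb E[h(\hat X)\cdot\mu_\theta]+o(\Lambda)\le\int h\cdot m\,dp+C\sqrt{1+J}+o(\Lambda).$$

Then (11) gives $J\le I(\pi)+C\sqrt{1+J}+o(\Lambda)$. Since $I(\pi)\le\int h\cdot m\,dp=O(\Lambda)$, we obtain $J\le I(\pi)+o(\Lambda)$. ∎

**Proof of Theorem 4.1.** Take $\iota=1$ and $V=\Pi s(X)+\sqrt nZ$. The hypotheses hold with $h=\Pi s/n$, $a_0=-|\Pi s|^2/(2n)$, $m=\Pi s$ and $L=2\kappa$. The learner is faithful because $\int|s-\Pi s|^2dp=O(P^{3/4})$.

Data processing gives $I(\pi)\le G(N-1)$. The derivative of $G$ with respect to $1/t$ is half the minimum mean squared error, and so is at most $P/2$. Hence $G(N-1)=G(N)+o(\Lambda)$. ∎

### B.3 Proof of Theorem 3.1

We add a fourth condition:

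(d) For every fixed $L\ge1$, $\;D_L\le\min\{B,\,(2\kappa+2)L^{5/6}\Lambda\}+o(\Lambda)$.

**(d) implies (a) and (b).** By Lemma B.1, the coupling of Appendix B.1 has $I(\pi)\le B+o(\Lambda)$ and

$$\int|m-s|\,dp\le\big((2\kappa+2)L^{-1/6}+o(1)\big)\sqrt P.$$

Letting $L\to\infty$ slowly enough gives (a). Applying Proposition B.2 with $\iota=0$, and also letting $\tau\to0$ slowly enough, gives (b).

**(b) implies (c).** Let $(p\otimes p)(A)=\alpha=N^{-\omega(1)}$ and $A^x=\{y:(y,x)\in A\}$. By Markov's inequality and faithfulness, $p(A^{\hat X})\le\sqrt\alpha$ with probability $1-o(1)$. On that event $p_\theta(A^{\hat X})\le\ell_\theta\alpha^{1/4}$. Privacy lets us replace each $X_i$ by a fresh draw. A union bound then gives probability at most $o(1)+CN\alpha^{1/4}\to0$.

**Each of (a) and (c) implies (d).** Let $h$ and $a$ be as in Appendix B.1. We use two kernels $X\to X'$. The first is the identity, with $J=B$, and is needed only when $B$ is finite. The second is the kernel of Lemma B.1, with $J=2L^{2/3}\Lambda$. Since $|s|\le\kappa\sqrt P$, condition (d) follows once we prove, for each kernel,

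$$\mathbb E[h(X')\cdot s(X)]-\mathcal E(h)\le J+o(\Lambda). \tag{12}$$

Under (a), apply the kernel to the given coupling. Then $I(X';V)\le J+o(\Lambda)$ and $\mathbb E[h(X')\cdot V]=\mathbb E[h(X')\cdot s(X)]+o(\Lambda)$. The definition of $\mathcal E$ gives (12).

Under (c), use a maximal coupling to generate $\tilde X$ from $(\theta,\hat X)$, with $\tilde X\mid\theta\sim p_\theta$ and $\mathbb P(\tilde X\ne\hat X)\to0$. By data processing,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde X\mid\theta,\mathcal D)\,\|\,p\big)\le I_{\mathrm m}+C. \tag{13}$$

Generate $X'$ from $\tilde X$ using an independent random seed. For either kernel, the corresponding expected divergence for $X'$ is at most $J+o(\Lambda)$.

Fix the seed, so that $X'=\phi(\tilde X)$. Lemma A.3 shows that $h(X')\cdot(S-s(\tilde X))=o(\Lambda)$ in probability. Take $\tau=1$. The set

$$\{(y,x):|h(\phi(x))\cdot s(y)|>1\}$$

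has $p\otimes p$-measure at most $(\kappa_q\lambda)^q$ for every $q$. This is $N^{-\omega(1)}$, because $\lambda\le LP^{-\delta}$. Since the learner is non-memorizing, with probability $1-o(1)$ no term of $u=\sum_i\psi(h\cdot s(X_i))$ is clipped at $X'$.

Both conclusions hold for every sequence of seeds, and hence uniformly in the seed. So there is an event $\mathcal G$ of probability $1-o(1)$ on which

$$u(X')=h(X')\cdot s(\tilde X)+o(\Lambda).$$

Put $F=F_p(a+u)$. Since $\int e^{(a+u-F)_+}dp\le2$, (DV) gives

$$\mathbb E\big[(a(X')+u(X')-F)1_{\mathcal G}\big]\le J+o(\Lambda).$$

Lemma A.2 and the normalization of $a$ give $\mathbb EF=o(\Lambda)$. Jensen's inequality gives $F\ge-C\Lambda+\int u\,dp$. The conditional mean and variance estimates in the proof of Lemma A.2 give $\mathbb E|\int u\,dp|=o(\Lambda)$. Hence $\mathbb E[F1_{\mathcal G}]\le o(\Lambda)$.

Finally, $a$ and $h\cdot s$ are $O(\Lambda)$, and the law of $\tilde X$ is within $o(1)$ of $p$. Therefore

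$$\int a\,dp+\mathbb E[h(X')\cdot s(X)]\le J+o(\Lambda),$$

which is (12). ∎

### B.4 Proofs of the corollaries

**Corollary 3.2.** For any coupling, with $m=\mathbb E[V\mid X]$,

$$I(X;V)=\frac{\mathbb E|m|^2}{2N}+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V\mid X)\,\|\,\mathcal N(m,NI)\big). \tag{14}$$

If the coupling is asymptotically martingale, then $\mathbb E|m|^2\ge2\mathbb E[m\cdot s]-P=(1-o(1))P$. Theorem 3.1, applied along subsequences, gives the lower bound in part 1. Since $I(X;V)\le H$, it also gives part 3.

Put $W=s(X)+\sqrt NZ$, so that $G(N)=\Lambda/2-\mathrm{KL}(W\|V)$. If this divergence is $o(\Lambda)$, Talagrand's inequality couples $W$ and $V$ with $\mathbb E|W-V|^2=o(P)$. The chain $X\to W\to V$ then satisfies (a) with $B=\Lambda/2$.

Conversely, suppose (a) holds with $B=\Lambda/2$. Then the last term of (14) is $o(\Lambda)$. Talagrand's inequality, conditionally on $X$, couples $V$ and $W$ with $\mathbb E|V-W|=o(\sqrt P)$. The log density ratio of $W$ to $V$ is $\kappa\sqrt P/N$-Lipschitz and has nonpositive mean at $V$. Hence $\mathrm{KL}(W\|V)=o(\Lambda)$.

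For part 2, take $V_0\sim\mathcal N(0,N_{\mathrm c}I)$ with $\mathbb E[V_0\mid X]=s(X)$. Add the same independent $\mathcal N(0,(N-N_{\mathrm c})I)$ noise to $V_0$ and to $s(X)$, obtaining $V$ and $W$. Then $\mathbb E[V\mid W]=W$. Redrawing $V$ given $W$ alone gives an exact martingale coupling. When $N>N_{\mathrm c}$, its information is at most $G(N-N_{\mathrm c})\le P/(2(N-N_{\mathrm c}))$. ∎

**Corollary 3.3.** Take any joint law with $V\sim\mathcal N(0,NI)$ and $\mathbb E[s(X)\cdot V]=\alpha P$, and average it over the group. The result has $X\sim p$ and $\mathbb E[V\mid X]=\alpha s(X)$. The attainable $\alpha\ge0$ are exactly those at most $\sqrt N\,\mathbb E\max_xs(x)\cdot Z/P$. This gives the formula for $N_{\mathrm c}$ and, by Theorem 3.1, the threshold.

For $0\le\alpha<\sqrt{N/N_{\mathrm c}}$, some kernel proportional to $e^{\beta s\cdot V/N}p$ attains $\alpha$. It has marginal $p$ by symmetry, and it gives equality in (DV). The least information at level $\alpha$ is therefore

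$$\sup_{\beta\ge0}\{\alpha\beta\Lambda-\mathbb EF_p(\beta s\cdot V/N)\}.$$

This is nonnegative and convex in $\alpha$. By the preceding construction it is at most $P/(2(N/\alpha^2-N_{\mathrm c}))$. It is thus $O(\Lambda)$-Lipschitz near $\alpha=1$. Asymptotically martingale couplings have $\alpha\to1$, so Theorem 3.1 completes the proof. ∎

## C The Spherical Model

### C.1 The lower bound in Theorem 4.2

Here $\Lambda\asymp d$. By Theorem 4.1, it remains to show that every faithful learner has $I_{\mathrm m}\ge G(N)-o(d)$. The main point is that resembling several training points gains no more than resembling one point in their span.

Put $w_y(x)=\Lambda\,\xi(q(x,y))$. Let $g$ be a centered Gaussian field with covariance $\Lambda\,\xi(q(x,x'))$. By rotation invariance, $\Psi=\mathbb EF_p(w_y+g)$ does not depend on $y$.

Changing the mean and covariance of a Gaussian field uniformly by $O(1)$ changes its expected $F_p$ by $O(1)$, by Gaussian interpolation. So (3) gives

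$$\mathbb EF_p\big(w_y+s\cdot Z/\sqrt N\big)=\Psi+O(1),\qquad G(N)=\Lambda-\Psi+O(1). \tag{15}$$

For the second identity, expand the channel's likelihood ratio and use $|s|^2/N=\Lambda+O(1)$.

Let $F=F_p(s\cdot S/N)$. We claim that, for every fixed $\varepsilon\in(0,1)$,

$$F\le\Psi+C\varepsilon d\quad\text{with probability }1-o(1). \tag{16}$$

This suffices. By Lemma A.3, $s(\tilde X)\cdot S/N=\Lambda+o(d)$ in probability. By (13) and (DV),

$$I_{\mathrm m}+C\ge\mathbb E\big(s(\tilde X)\cdot S/N-F\big)_+\ge G(N)-C\varepsilon d-o(d).$$

*Step 1: merging nearby training points.* Put $j=\lceil3bd^{2/3}\rceil$. With probability $1-o(1)$, every set $A$ of $j$ training points has Gram matrix of norm at most $1+\varepsilon$ in every group. Indeed, under $p^{\otimes j}$ the failure probability is at most $e^{-c_\varepsilon d}$ [21, Theorem 5.58]. By Cauchy–Schwarz it is at most $\ell_\theta^je^{-c_\varepsilon d/2}$ under $p_\theta^{\otimes j}$. There are at most $N^j=e^{o(d)}$ sets.

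Work on this event and fix $x$. Fewer than $j$ training points have an overlap of absolute value at least $d^{-1/3}$ with $x$ in some group. Otherwise $j$ of them would have total squared overlap at least $3b>b(1+\varepsilon)$. Choose a set $A$ of size $j$ containing them all. By (3), there is a constant $\tau$ such that $|K(x,X_i)|\le\tau N$ for all $i\notin A$.

Let $y_z$ be a unit vector in the span of $(X_{i,z})_{i\in A}$ that maximizes $x_z\cdot y_z$. Write $q_{zi}=x_z\cdot X_{i,z}$. Then $\sum_{i\in A}q_{zi}^2\le(1+\varepsilon)(x_z\cdot y_z)^2$. For a monomial of total degree at least two, Hölder's inequality gives

$$\sum_{i\in A}\prod_z|q_{zi}|^{k_z}\le\prod_z\Big(\sum_{i\in A}q_{zi}^2\Big)^{k_z/2}.$$

Together with (3), this yields

$$\sum_{i\in A}K(x,X_i)/N\le w_y(x)+C\varepsilon d.$$

We may restrict $y$ to a product of $\varepsilon$-nets in these spans. It has $e^{o(d)}$ points and depends only on $(X_i)_{i\in A}$.

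Let $u=\sum_i\psi(K(\cdot,X_i)/N)$. Let $u^A$ be the same field with the points in $A$ redrawn from $p_\theta$. Since $\tau j=o(d)$ and there are $e^{o(d)}$ pairs $(A,y)$,

$$F\le\max_{A,y}F_p(w_y+u^A)+C\varepsilon d. \tag{17}$$

*Step 2: concentration.* Fix $\theta$ and $y$. Adding the $i$th summand $u_i$ to the others changes $F_p$ by $\log\langle e^{u_i}\rangle$. This has absolute value at most $\min(\tau,C\langle|u_i|\rangle)$, and $\langle\cdot\rangle$ is independent of $X_i$. By (5), the Doob martingale of $F_p(w_y+u)$ has increments at most $2\tau$ and total conditional variance at most $C\ell_\theta d$. The martingale Bernstein inequality bounds the probability of exceeding the mean by $\varepsilon d$ by $e^{-c\varepsilon^2d/\ell_\theta}$.

Apply Lemma A.2 with $h=s/N$, $v=0$ and $w=w_{y(\theta)}$, where $y(\theta)$ maximizes the conditional mean. With (15), this gives

$$\sup_y\mathbb E[F_p(w_y+u)\mid\theta]\le\Psi+o(d)\quad\text{in probability}.$$

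Given $\theta$, the field $u^A$ is independent of the net for $A$ and has the law of $u$. A union bound in (17) proves (16). ∎

### C.2 Exact calculations

The normalized kernel of degree-$k$ harmonics is $\mathbb E(q+\mathrm i\sqrt{1-q^2}\,t)^k$, where $t$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. It equals $q^k+O(1/d)$, so (3) holds. Since $G$ is additive over independent groups, consider one group with $Nd/P\to\eta$.

By the argument for (15), $G(N)$ is within $O(1)$ of the information carried by $Y=\sqrt\Lambda\,X^{\otimes k}$ through standard Gaussian noise. Write $X=g/|g|$ with $g\sim\mathcal N(0,I_d)$. Let $Y'$ be $\sqrt{d/\eta}\,(g/\sqrt d)^{\otimes k}$, with the entries having repeated indices set to zero. Then $\mathbb E|Y-Y'|^2=o(d)$. Along the segment $Y_t$ from $Y$ to $Y'$, the derivative of the information is

$$\mathbb E\big[(Y'-Y)\cdot(Y_t-\mathbb E[Y_t\mid Y_t+Z])\big]=o(d).$$

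The channel with input $Y'$ is the spiked tensor model of [19], with standard Gaussian prior and noise parameter $\eta/k$. Theorem 1 of [19] states that its information per coordinate converges to

$$\frac1{2\eta}-\frac12\sup_{m\ge0}\Big\{\hat m-\log(1+\hat m)-\frac{(k-1)m^k}\eta\Big\},\qquad\hat m=\frac{km^{k-1}}\eta.$$

Substitute $\hat m-\log(1+\hat m)=\sup_{0\le q<1}\{\hat mq+q+\log(1-q)\}$. The maximum over $m$ is at $m=q$, which gives (4).

Finally, let $W$ be the centered Gaussian field on $\mathbb S^{d-1}$ with covariance $(x\cdot y)^k$. The limit $E_k=\lim d^{-1/2}\,\mathbb E\max W$ exists, and $E_3\approx1.657$ [22]. The harmonic components of $W$ of degree below $k$ have total variance $O(1/d)$. They are polynomials of bounded degree, so a net argument bounds their expected supremum by $O(1)$. Hence $\mathbb E\max_xs(x)\cdot Z\sim E_k\sqrt{Pd}$, and Corollary 3.3 gives $N_{\mathrm c}\sim P/(E_k^2d)$. ∎
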